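# Confounding-Robust Policy Evaluation from Whole Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kallus and Zhou (2020) bound the long-run value of a policy from confounded data. They assume a sensitivity model and a stationary density ratio that does not depend on the confounder. Their data are trajectories, but their identified set uses only the law of one transition. We ask what the rest of the trajectory reveals under the same assumptions. We show that the entire observed future is an instrument for the density ratio, and we characterize the sharp set for every window length by a feasibility linear program. With binary actions, observing just the next action generically tightens both bounds, which remain computable by linear programming. With two full transitions, the identified values can form any finite union of closed intervals, and it is NP-hard to tell whether the original interval is sharp or collapses to a point. For the whole trajectory law, the sharp bounds are uncomputable. Without a sensitivity model, the sharp set is an explicit polytope for every finite window.

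## 1 Introduction

Logged decisions often depend on information that was never recorded, so the value of a new policy can only be bounded. For infinite-horizon problems, Kallus and Zhou [1] obtain bounds from a restriction they call memoryless confounding: the ratio of the stationary distributions of the two policies is a function of the observed state alone.

Later work assumes instead that the confounder is drawn afresh at each step [2–4]. The two restrictions differ. Fresh draws make the observed process Markov, which fails as soon as the last action helps predict the next one given the state. The original restriction allows long memory and remains available for such data. Yet the identified set of [1] uses only the law of $(s,a,s')$.

In this work we ask: *under the assumptions of [1], what is the identified set given longer stretches of the trajectory?*

Our main contribution is an exact characterization for every window length (Theorem 1). We then determine the shape of the set and the cost of optimizing over it. For at most two actions per state and a sensitivity parameter $1<\Gamma<\infty$, the results are as follows.

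| Observed window | Identified values | Computing the endpoints |
|---|---|---|
| $(s,a,s')$ | the interval of [1] | linear program |
| $(s,a,s',a')$ | a generically smaller interval | linear program |
| $k\ge2$ transitions | any finite union of closed intervals | NP-hard |
| whole trajectory | a compact set | uncomputable |

## 2 Problem setup

The full state is $x=(s,u)$. The observed part $s$ lies in a finite set $\mathcal S$, and the confounder $u$ lies in a standard Borel space that may depend on $s$. Each $s$ has a finite action set $\mathcal A(s)$ and a reward $\Phi(s)$.

A *model* consists of transition kernels $K_a(x,\cdot)$ and a behavior policy $\pi_b(a\mid x)$. The evaluation policy $\pi_e(a\mid s)$ is known. The two policies induce kernels $P_b$ and $P_e$ on full states.

**Assumption 1 (Ergodicity).** Both $P_b$ and $P_e$ are positive Harris recurrent, with invariant laws $p_b^\infty$ and $p_e^\infty$.

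The target is the long-run average reward $R_e=\int\Phi\,dp_e^\infty$. The data follow a stationary law $p$ on $(s_0,a_0,s_1,a_1,\dots)$. We write $p_k$ for the law of $(s_0,a_0,\dots,s_k)$, and $\bar\pi(a\mid s)=p(a\mid s)$.

Throughout, $p(s,a)>0$ for all $s$ and $a\in\mathcal A(s)$. We also suppose that some state $s_*$ can be reached from every state along edges $s\to s'$ with $\sum_a\pi_e(a\mid s)p(s,a,s')>0$.

## 3 Off-policy evaluation from trajectories

### 3.1 Model restrictions on unobserved confounding

We keep the restriction of [1] unchanged.

**Assumption 2 (Confounder-free density ratio).** There is $w:\mathcal S\to[0,\infty)$ such that $p_e^\infty(dx)=w(s)\,p_b^\infty(dx)$.

Then $R_e=\mathbb E[w(s)\Phi(s)]$. The assumption does not limit memory, even when it is required of all policies at once.

**Proposition 1.** Suppose the full state space is finite and every policy $\pi(a\mid x)$ induces an irreducible chain. Fix one policy, with kernel $P$ and invariant law $\mu$, and put $\Lambda(s,x)=\mu(x\mid s)$. Assumption 2 holds for all pairs of policies if and only if every $K_a(x,\cdot)-P(x,\cdot)$ lies in the row space of $\Lambda(I-P)$.

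For example, take any positive kernel $P$, however slowly it mixes, and set $K_\pm=P\pm M\Lambda(I-P)$ for a small matrix $M$.

Baseline confounders, which [1] offer as an example, do not satisfy Assumption 2 automatically. Let $u$ be a fixed fair sign and let $s'=ua$. Uniform actions make $s$ independent of $u$, whereas always playing $+1$ makes $s=u$.

### 3.2 Sensitivity model

As in [1, 5], the odds of each action given $x$ are within a factor $\Gamma$ of its odds given $s$. Equivalently, $\pi_b(\cdot\mid x)$ lies in the polytope $\mathcal B(s)$ of distributions $z$ satisfying

$$
l(a\mid s)\le \frac1{z(a)}\le m(a\mid s),\qquad
l=1+\frac{1/\bar\pi-1}{\Gamma},\quad m=1+\Gamma(1/\bar\pi-1). \tag{1}
$$

For $\Gamma=\infty$ we take $\mathcal B(s)$ to be the whole simplex and $l=1$. Let $Z(s)$ be the set of vertices of $\mathcal B(s)$. A model is *admissible* if it satisfies (1) and Assumptions 1 and 2.

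### 3.3 The partially identified sets

Let $\Theta_k$ be the set of $w$ such that admissible models with ratio $w$ reproduce $p_k$ to arbitrary accuracy. Define $\Theta_1^+$ in the same way from the law of $(s_0,a_0,s_1,a_1)$. Then

$$
\Theta_1\supseteq\Theta_1^+\supseteq\Theta_2\supseteq\cdots\supseteq\Theta_\infty:=\bigcap_k\Theta_k .
$$

The corresponding sets of values $\mathbb E[w(s)\Phi(s)]$ are denoted $\mathcal R_k$, $\mathcal R_1^+$ and $\mathcal R_\infty$.

We allow approximation because finite samples cannot separate a nonergodic model from a very slowly mixing one. For one transition this makes no difference, and $\Theta_1$ is the set $\Theta$ defined in [1] (see Lemma 2). In our hardness results, every identified value comes from a model that reproduces $p$ exactly.

## 4 Characterizing the partially identified set

**The future is an instrument.** The estimating equation of [1], which builds on [6], conditions on the next state. It remains true when we condition on everything afterwards.

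**Lemma 1.** Consider an admissible model in stationarity under $\pi_b$, and let $F$ be any function of $(s_1,a_1,s_2,\dots)$. If $\Gamma<\infty$, then

$$
\mathbb E\Big[w(s_0)\frac{\pi_e(a_0\mid s_0)}{\pi_b(a_0\mid x_0)}\;\Big|\;s_1,F\Big]=w(s_1). \tag{2}
$$

For every $\Gamma\le\infty$,

$$
\mathbb E\big[w(s_0)\,\pi_e(a_0\mid s_0)\,l(a_0\mid s_0)\mid s_1,F\big]\le w(s_1). \tag{3}
$$

Both statements also hold with $x_1$ in place of $(s_1,F)$.

**Response trees.** To obtain all the restrictions, we replace the confounder by a finite record of what it would do next. Let $\mathcal T_0=\mathcal S$. A tree in $\mathcal T_{j+1}$ is a triple

$$
\tau=\big(s_\tau,\;z_\tau,\;(\tau_a)_{a\in\mathcal A(s_\tau)}\big),\qquad z_\tau\in Z(s_\tau),\quad \tau_a\in\mathcal T_j .
$$

Let $\tau^-\in\mathcal T_j$ be its truncation by one level. Let $L_\tau$ be the law of the path obtained by walking down $\tau$, drawing each action from the label $z$ of the current node. For a law $\lambda$ on trees, $\lambda^-$ denotes the law of $\tau^-$.

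**Feasibility linear program.** A ratio is compatible with the data exactly when a single law on trees is stationary under $\pi_b$ and, after reweighting, under $\pi_e$.

**Theorem 1 (Sharpness).** Let $1\le\Gamma\le\infty$ and $1\le k<\infty$. Then $w\in\Theta_k$ if and only if $w\ge0$, $\mathbb E[w(s)]=1$, and some probability vector $\lambda$ on $\mathcal T_k$ satisfies

$$\sum_\tau\lambda(\tau)L_\tau=p_k, \tag{4}$$

$$\sum_{\tau,a:\ \tau_a=\sigma}\lambda(\tau)\,z_\tau(a)=\lambda^-(\sigma)\qquad\forall\sigma\in\mathcal T_{k-1}, \tag{5}$$

$$\sum_{\tau,a:\ \tau_a=\sigma}\lambda(\tau)\,w(s_\tau)\,\pi_e(a\mid s_\tau)=w(s_\sigma)\,\lambda^-(\sigma)\qquad\forall\sigma\in\mathcal T_{k-1}. \tag{6}$$

For given $w$ this is a linear program. Its size is polynomial in $|\mathcal S|$ when $k$ and the number of actions are fixed. The theorem also shows that $\Theta_k$ is compact and semialgebraic, so $\mathcal R_k$ is a finite union of closed intervals, possibly degenerate.

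**Corollary 1.** If the observed past and future are independent given the current state, then $\Theta_\infty=\Theta_1$.

Any gain over [1] therefore comes from memory that is visible in the data.

## 5 Optimizing over the partially identified set

**One more action.** Suppose $|\mathcal A(s)|\le2$ and $1<\Gamma<\infty$. The vectors in $Z(s')$ then form a basis, so the data determine a unique array $q$ with

$$
p(s,a,s',a')=\sum_{z'\in Z(s')}q(s,a,s',z')\,z'(a').
$$

Write $q(s',z')=\sum_{s,a}q(s,a,s',z')$.

**Theorem 2.** If $q$ has a negative entry, then $\Theta_1^+$ is empty. Otherwise $\Theta_1^+$ consists of the $w\ge0$ with $\mathbb E[w(s)]=1$ for which some array $G$ satisfies, for all values of the free indices,

$$
\begin{aligned}
&l(a\mid s)\,w(s)\le G(s,a,s',z')\le m(a\mid s)\,w(s),\\
&\textstyle\sum_{s',z'}q(s,a,s',z')\,G(s,a,s',z')=w(s)\,p(s),\\
&\textstyle\sum_{s,a}q(s,a,s',z')\,\pi_e(a\mid s)\,G(s,a,s',z')=w(s')\,q(s',z').
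\end{aligned}\tag{7}
$$

Deleting the index $z'$ and replacing $q$ by $p$ gives $\Theta_1$.

System (7) is jointly linear in $(w,G)$. Each sharp bound is thus one linear program, about twice as large as for one transition. The next result shows that the improvement is typical.

**Theorem 3 (Generic improvement).** Let $1<\Gamma<\infty$, let every state have two actions, and let $\pi_e$ be deterministic. Fix $p_1$ with $0<p(s'\mid s,a)\le\Gamma/(1+\Gamma)$. Let $\mathcal E$ be the polytope of laws of $(s_0,a_0,s_1,a_1)$ that extend $p_1$ and give $(s_1,a_1)$ the law of $(s_0,a_0)$.

1. Outside finitely many proper hyperplane sections of $\mathcal E$, the set $\Theta_1^+$ contains no vertex of $\Theta_1$. Hence, for almost every $\Phi$, the set $\mathcal R_1^+$ contains neither endpoint of $\mathcal R_1$.
2. The set $\Theta_1^+$ is nonempty throughout a neighborhood of the Markov extension.

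**No sensitivity model.** When confounding is unrestricted, (3) is the only constraint, for any number of actions.

**Theorem 4.** For $\Gamma=\infty$ and every finite $k$,

$$
\Theta_k=\Big\{w\ge0:\ \mathbb E[w(s)]=1,\ \ \mathbb E\big[w(s_0)\pi_e(a_0\mid s_0)\mid s_1,a_1,\dots,s_k\big]\le w(s_1)\ \text{a.s.}\Big\}.
$$

**Two transitions.** For finite $\Gamma$, convexity can fail as soon as $s_2$ is observed. Put

$$
\gamma=\frac{\Gamma-1}{\Gamma+1},\qquad \theta=\frac{\gamma}{1+\gamma}=\frac{\Gamma-1}{2\Gamma}.
$$

In the next two theorems, $\Gamma\in(1,\infty)$ is any fixed rational. Every instance has at most two actions per state, a deterministic $\pi_e$, and data generated by a finite admissible model. Rewards are scaled so that $\mathcal R_1=[-\theta,\theta]$.

**Theorem 5 (Shape and hardness).**

1. Every nonempty finite union of closed subintervals of $[-\theta,\theta]$ equals $\mathcal R_2$ for some instance.
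2. Given $p_2$ as a rational table, it is NP-hard to distinguish $\mathcal R_2=\{0\}$ from $\mathcal R_2=[-\theta,\theta]$.

In both parts, $\mathcal R_k=\mathcal R_2$ for all $2\le k\le\infty$.

**Whole trajectories.** Each $\mathcal R_k$ is computable from rational data, by Theorem 1 and quantifier elimination. Their limit is not.

**Theorem 6.** Fix $0<\varepsilon<1/2$. No algorithm, given a finite rational model generating the data, distinguishes

$$
\mathcal R_\infty\subseteq[-\varepsilon\theta,\varepsilon\theta]
\quad\text{from}\quad
\mathcal R_\infty\supseteq[-(1-\varepsilon)\theta,(1-\varepsilon)\theta].
$$

## 6 Consistency

Fix finite $k$ and $\Gamma$. Let $\hat p_k$ be a sequence of estimates, and take $\eta_n\to0$ with $\|\hat p_k-p_k\|_1=o(\eta_n)$. Build the trees from the estimated propensities and the parameter $\Gamma+\eta_n$. Let $\hat\Theta_k$ contain each $w\ge0$ for which some $\lambda$ satisfies (5), (6) and

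$$
\sum_\tau\lambda(\tau)w(s_\tau)=1,\qquad \Big\|\sum_\tau\lambda(\tau)L_\tau-\hat p_k\Big\|_1\le\eta_n .
$$

**Proposition 2.** If $\Theta_k\ne\emptyset$, then eventually $\hat\Theta_k\supseteq\Theta_k$, and $\hat\Theta_k\to\Theta_k$ in Hausdorff distance.

## 7 Illustrative example: persistent actions

Let the observed states be independent fair signs. Let the actions be fair signs, independent of the states, with lag-one correlation $\rho$. Take $\Phi(s)=s$, and let $\pi_e$ always play $+1$. Theorem 2 gives

$$
\mathcal R_1=[-\theta,\theta],\qquad
\mathcal R_1^+=\big\{r:\ |r|\le\theta\,(1-|\rho|/\gamma^2)\big\}. \tag{8}
$$

At $\Gamma=2$, a correlation of $1/18$ halves the interval, a correlation of $1/9$ identifies the value, and anything larger refutes the model. The sensitivity model alone would permit correlations up to $1/3$.

## 8 Related work, discussion, and conclusions

**Off-policy evaluation with unobserved confounders.** Bruns-Smith [2], Kausik et al. [3], and Bruns-Smith and Zhou [4] treat freshly drawn confounders through robust MDPs. The tractability of the one-transition problem is essentially known from that literature and from interval MDPs [7]. Corollary 1 explains why longer windows add nothing in their setting. Kausik et al. also show that fitted-Q methods can fail under general memory.

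Finite-horizon bounds with dependent confounders appear in [8–10]. They do not impose Assumption 2, which is what makes the future an instrument here. Proxy methods [11] also use past and future observations, but need invertibility conditions that we do not assume.

**Borrowed tools.** Response trees adapt the response functions of Balke and Pearl [12], combined with the standard Markov extension of a stationary block law. Theorem 4 is a stationary analogue of Manski's instrumental-variable bounds [13]. The absolute-value inequalities behind Theorem 5 are familiar from interval linear systems [14]. Theorem 6 rests on the undecidability theorem of [15], which builds on work of Condon and Lipton. The vanishing slack in Section 6 follows [16].

**Conclusions and future work.** The bounds of [1] are sharp for Markov data, but generically not otherwise. For binary actions, (7) gives inexpensive improved bounds, and its infeasibility refutes the model. The improvement relies on Assumption 2: if that assumption is false, the smaller set can miss a value that the original interval covers. Open questions include an approximate version of Assumption 2 and the complexity of $\Theta_1^+$ with three or more actions.

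---

**Outline of the appendix.** Appendix A proves the characterization. Appendix B treats the tractable cases, and Appendix C the hard ones. Appendix D covers consistency and the example.

## A Proofs: Model and partial identification

**Proof of Proposition 1.** Assumption 2 holds for all pairs exactly when every invariant law lies in the row space of $\Lambda$.

Under the stated condition, every policy has kernel $P+M\Lambda(I-P)$ for some $M$. Its invariant law $\mu'$ satisfies $(\mu'-\mu'M\Lambda)(I-P)=0$. Thus $\mu'-\mu'M\Lambda$ is a multiple of $\mu$, and $\mu'$ lies in the row space of $\Lambda$.

Conversely, modify the reference policy to play $a$ at the single state $x$. The new invariant law satisfies
$$\mu'(I-P)=\mu'(x)\{K_a(x,\cdot)-P(x,\cdot)\}.$$
Since $\mu'(x)>0$ and $\mu'$ lies in the row space of $\Lambda$, the condition follows. ∎

It is convenient to separate stationarity from ergodicity. A *balanced model* is a model satisfying (1), together with probability laws $\mu$ and $w\mu$, where $w=w(s)$, such that

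$$\mu P_b=\mu,\qquad (w\mu)P_e=w\mu .$$

Its observed law is the one generated by $\pi_b$ from $\mu$. Every admissible model is balanced.

**Proof of Lemma 1.** We use only balance. For bounded $f\ge0$,

$$
\int\mu(dx)\,w(s)\sum_a\pi_e(a\mid s)\,K_af(x)=\mathbb E[w(s_1)f(x_1)].
$$

If $\Gamma<\infty$, the left side equals $\mathbb E[w(s_0)\pi_e(a_0\mid s_0)f(x_1)/\pi_b(a_0\mid x_0)]$. For every $\Gamma$ it is at least $\mathbb E[w(s_0)\pi_e(a_0\mid s_0)l(a_0\mid s_0)f(x_1)]$, because $l\pi_b\le1$. This proves both statements given $x_1$.

Given $x_1$, the pair $(s_1,F)$ is independent of $(x_0,a_0)$. The tower property completes the proof. ∎

After clearing denominators, (3) is a closed condition on the window law. It therefore holds under $p$ for every $w$ in $\Theta_k$ or $\Theta_1^+$, provided $F$ is determined by the corresponding window.

**Lemma 2.** If a finite balanced model reproduces $p_k$, then its $w$ belongs to $\Theta_k$. The same holds for $\Theta_1^+$. The approximating admissible models can be chosen to reproduce $p_1$ exactly.

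*Proof.* After each transition, with probability $\eta$, redraw the full state from $\mu(\cdot\mid s')$. This operation preserves both $\mu$ and $w\mu$, because $w$ depends only on $s$. It leaves $p_1$ unchanged and moves the window law by at most $k\eta$ in total variation.

From $\mu(\cdot\mid s)$, either policy moves to $s'$ with probability at least $\sum_a\pi_e(a\mid s)p(a,s'\mid s)$. Through successive redraws, every full state can therefore reach a fixed $x_*$ with $\mu(x_*\mid s_*)>0$. A finite chain with such a state is positive Harris recurrent. ∎

**Proof of Theorem 1.** *Necessity.* Take a balanced model. Choose measurable probabilities $\zeta(\cdot\mid x)$ on $Z(s)$ with $\sum_z\zeta(z\mid x)z=\pi_b(\cdot\mid x)$, for instance by triangulating $\mathcal B(s)$.

Define kernels $N_j$ from full states to $\mathcal T_j$. The kernel $N_0$ returns $s$. The kernel $N_{j+1}$ returns the root $s$, a label drawn from $\zeta(\cdot\mid x)$, and subtrees $\tau_a\sim(K_aN_j)(x,\cdot)$, all drawn independently. By induction, truncating $N_{j+1}$ gives $N_j$, and $\sum_\tau N_j(x,\tau)L_\tau$ is the law of the first $j$ observed transitions from $x$.

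Put $\lambda=\mu N_k$. Then $\sum_\tau\lambda(\tau)L_\tau$ is the model's window law. The left sides of (5) and (6) are, respectively,

$$
\mu P_bN_{k-1}=\mu N_{k-1}=\lambda^-,\qquad
(w\mu)P_eN_{k-1}=(w\mu)N_{k-1}=w\lambda^- .
$$

For fixed $w$, the solutions of (5) and (6) form a compact set. Approximation of $p_k$ to arbitrary accuracy therefore yields an exact solution of (4). The normalization of $w$ also passes to the limit.

*Sufficiency.* Let the full state be $\tau\in\mathcal T_k$, with observed part $s_\tau$ and behavior policy $z_\tau$. After action $a$, draw the next tree $\tau'$ from $\lambda$ conditioned on $(\tau')^-=\tau_a$. If that event is null, use any extension of $\tau_a$.

Equations (5) and (6) say that $\lambda$ is invariant under $\pi_b$ and that $w\lambda$ is invariant under $\pi_e$. Starting from $\tau$, the first $k$ transitions walk down $\tau$, so their law is $L_\tau$. By (4), this balanced model reproduces $p_k$, and Lemma 2 applies. ∎

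We call the model just constructed the *tree model*.

**Proof of Corollary 1.** For $k=1$, the tree model draws its next state from $\lambda(\cdot\mid s')$. Its observed past and future are therefore independent given the current state, and its one-transition law is $p_1$. Hence it reproduces every $p_k$. Apply Lemma 2. ∎

## B Proofs: Tractable cases

**Proof of Theorem 2.** *Necessity.* Augment an admissible model with $z_t\sim\zeta(\cdot\mid x_t)$ and draw $a_t\sim z_t$. This preserves $w$ and the observed law. By uniqueness, the model's array $q$ is the law of $(s_0,a_0,s_1,z_1)$, so it is nonnegative. Set

$$
G=w(s_0)\,\mathbb E[1/z_0(a_0)\mid s_0,a_0,s_1,z_1],
$$

choosing any value within the bounds on null events.

The first line of (7) follows from (1). The second follows from $\mathbb E[\mathbf 1\{s_0=s,a_0=a\}/z_0(a)]=p(s)$. The third is (2) for the augmented model, conditioned on $(x_1,z_1)$ and then averaged. Since $G$ is bounded and $q$ is continuous in the window law, these conditions pass to limits.

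*Sufficiency.* Put $g=G/w(s)$ when $w(s)>0$, and $g=1/\bar\pi(a\mid s)$ otherwise. The numbers $l(a\mid s)$ and $m(a\mid s)$ are the values of $1/z(a)$ on $Z(s)$. Hence $g=\sum_z\kappa(z\mid s,a,s',z')/z(a)$ for some probabilities $\kappa$. Define

$$f(s,z,a,s',z')=q(s,a,s',z')\,\kappa(z\mid s,a,s',z').$$

Fix $(s,a)$. The vectors $v_z=\sum_{s',z'}f(s,z,a,s',z')$ and $v_z=q(s,z)z(a)$ both solve

$$
\sum_zv_z=p(s,a),\qquad \sum_z v_z/z(a)=p(s).
$$

For the first vector this uses the second line of (7). For the second it uses stationarity of $p$. The solution is unique, so the two vectors agree.

Also $q(s,z)>0$, because $\bar\pi(\cdot\mid s)$ lies in the relative interior of $\mathcal B(s)$. Therefore

$$
K_a\big((s,z),(s',z')\big)=\frac{f(s,z,a,s',z')}{q(s,z)\,z(a)}
$$

is a stochastic kernel. With behavior policy $z$, it leaves $q(s,z)$ invariant and reproduces $p(s,a,s',a')$. By the third line of (7), $w(s)q(s,z)$ is invariant under $\pi_e$. Apply Lemma 2.

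For $\Theta_1$, omit $z_1$ in the necessity argument. For sufficiency, apply the construction to the Markov extension of $p_1$, with $G$ constant in $z'$. ∎

**Proof of Theorem 3.** *Part 1.* Let $a_s$ be the action of $\pi_e$ at $s$. By Theorem 2, $w\in\Theta_1$ exactly when $wp$ is the invariant law of a stochastic matrix $Q$ with

$$
l(a_s\mid s)\,p(a_s,s'\mid s)\le Q(s,s')\le m(a_s\mid s)\,p(a_s,s'\mid s).
$$

All these matrices are positive, so $w>0$.

For $h\in\mathbb R^{\mathcal S}$, put $\Phi_h=h-\max_QQh$, where the maximum is taken row by row. Every $Q$ has average $\Phi_h$-reward at most zero, with equality for a row-wise maximizer $Q_h$. The average-reward optimality equation has a solution for every finite MDP with positive transitions. Applied with the extreme rows as actions, it shows that every reward is some $\Phi_h$ plus a constant.

Let $w$ be a vertex of $\Theta_1$. It is the unique maximizer for a nonempty open set of rewards, and this set is invariant under adding constants. Since $h\mapsto\Phi_h$ is continuous, the set contains some $\Phi_h$ for which $h$ has distinct entries. Thus $wp$ is invariant for $Q_h$.

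Let $s_-$ minimize $h$. Each row of $Q_h$ starts from its lower bounds and assigns the remaining mass $(1-\bar\pi)(1-1/\Gamma)$ in decreasing order of $h$. Here $\bar\pi=\bar\pi(a_s\mid s)$. The states other than $s_-$ have spare capacity

$$
(1-\bar\pi)(\Gamma-1/\Gamma)\{1-p(s_-\mid s,a_s)\}\ge(1-\bar\pi)(1-1/\Gamma).
$$

So column $s_-$ stays at its lower bound. With $V=w(s_0)\pi_e(a_0\mid s_0)l(a_0\mid s_0)$, invariance gives $\mathbb E[V\mid s_1=s_-]=w(s_-)$.

If $w\in\Theta_1^+$, then (3) with $F=a_1$ must consequently hold with equality at $s_-$ for both actions. Hence

$$\operatorname{Cov}\big(V,\mathbf 1\{a_1=a_{s_-}\}\mid s_1=s_-\big)=0 .$$

This is an affine condition on $\mathcal E$. It is nontrivial: $V$ is nonconstant given $s_1=s_-$, and we can perturb the Markov action probability by a small multiple of $V-w(s_-)$. There are finitely many vertices, which proves the first claim. For almost every $\Phi$, both extrema over $\Theta_1$ are attained only at vertices, which proves the second.

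*Part 2.* Let $w_0$ correspond to $Q(s,s')=p(s'\mid s,a_s)$. At the Markov extension, the array $q_0$ is positive, and $G_0=w_0(s)/\bar\pi(a\mid s)$ satisfies (7) with strict inequalities. The marginal $q(s',z')$ is constant on $\mathcal E$. So $G=q_0G_0/q$ is feasible with $w_0$ whenever $q$ is close to $q_0$. ∎

**Proof of Theorem 4.** Necessity is (3).

For sufficiency, let the full state be a planned path $x=(s_0,a_0,\dots,s_k)$ in the support of $p_k$. Its observed part is $s_0$, and the behavior policy plays $a_0$. For $f=(s_1,a_1,\dots,s_k)$, define

$$
r(f)=w(s_1)\,p_{k-1}(f)-\sum_{s_0,a_0}p_k(s_0,a_0,f)\,w(s_0)\,\pi_e(a_0\mid s_0).
$$

By hypothesis $r\ge0$. Its total mass is $\mathbb E[w(s_0)\{1-\pi_e(a_0\mid s_0)\}]$. This is the probability that $\pi_e$ departs from the plan when $x\sim wp_k$.

If the planned action is taken, keep the tail $f$ of $x$. Otherwise draw $f$ proportionally to $r$, or arbitrarily from the support of $p_{k-1}$ if $r=0$. In both cases, draw the next plan from $p_k$ conditioned to begin with $f$.

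Under $\pi_b$, started from $p_k$, the law of $f$ is $p_{k-1}$. Under $\pi_e$, started from $wp_k$, it is $wp_{k-1}$ by the definition of $r$. The model is thus balanced, and it reproduces $p_k$. Apply Lemma 2. ∎

## C Proofs: Hardness

In this appendix, a state has either one action or the two actions $\pm1$ with $\bar\pi=1/2$. At two-action states, $\pi_e$ plays $+1$. We identify the two vertices with signs $z$, where vertex $z$ plays $a$ with probability $(1+\gamma az)/2$. Then $l=2/(1+\gamma)$ and $m=2/(1-\gamma)$.

We use the following fact about balanced models that reproduce $p_1$.

**(∗)** The law $wp$ is invariant for the matrix $Q$ of observed transitions made under $\pi_e$ from $\mu(\cdot\mid s)$. This matrix agrees with $p(s'\mid s)$ at one-action states. Since $\Gamma<\infty$, it also vanishes wherever $p(s'\mid s)$ does.

**Switches.** A *switch* is a two-action state with a hidden label $(z,y)\in\{\pm1\}^2$. The action is drawn from vertex $z$. The output is $y$ after action $+1$, and a fair sign after action $-1$.

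Put $d_{+1}=-1/\Gamma$ and $d_{-1}=1$. The action and the output are independent fair signs exactly when the label has law

$$
\nu_r(z,y)=\tfrac14(1+r\,d_z\,y)\quad\text{for some } r\in[-1,1]. \tag{9}
$$

Indeed, a fair action is equivalent to a fair $z$. A fair output after $+1$ is then equivalent to $\Gamma\,\mathbb E[y\mid z=1]+\mathbb E[y\mid z=-1]=0$. Under $\nu_r$, the mean of $y$ is $r\theta$.

**Lemma 3.** Let $I\subseteq\{2,\dots,n\}$, and let $\phi_j,\psi_j\in[-\frac12,\frac12]^n$ for $j=1,\dots,J$. Write $\langle\phi,c\rangle=\frac1n\sum_i\phi(i)c_i$ and

$$
C=\big\{c:\ c_i=1\ (i\in I),\ \ |c_i|\le\theta\ (i\notin I),\ \ |\langle\phi_j,c\rangle|\le|\langle\psi_j,c\rangle|\ \ \forall j\big\}.
$$

There is a data law on $O(n+J)$ states with $\mathcal R_1=[-\theta,\theta]$ and $\mathcal R_k=\{c_1:c\in C\}$ for $2\le k\le\infty$. Each $c\in C$ corresponds to a finite admissible model that reproduces the entire data law.

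*Proof.* *Construction.* Define the vectors $h_{j,\star}=\psi_j$ and $h_{j,(z,y)}=-\psi_j-d_zy\,\phi_j$. Their entries lie in $[-1,1]$. The data are the stationary version of a sequence of independent six-step rounds.

1. From the root $o$, move to a uniform state $i\in\{1,\dots,n\}$.
2. At $i$, play a fair action $a$ and move to $(i,y)$. Here $y=a$ if $i\in I$, and $y$ is an independent fair sign otherwise.
3. Move to a *port* $(j,\xi,v)$. The index $j$ is uniform. Independently, $v=\star$ with probability $1/2$, and $v$ equals each element of $\{\pm1\}^2$ with probability $1/8$. The sign $\xi$ has conditional mean $y\,h_{j,v}(i)$.
4. Move to the *hub* $(j,\xi)$.
5. The hub acts as a switch. Its label is $v$ if $v\ne\star$, and is uniform otherwise. Move to one of two terminal states according to the output.
6. Return to $o$.

Only the states $i$ and the hubs have two actions. In the data, $\xi$ is fair and independent of $(j,v)$, so $\bar\pi=1/2$ at every hub. Set $\Phi(1,y)=6ny$, and $\Phi=0$ elsewhere.

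*Restrictions from one transition.* Take a tree model for $w$. At a two-action state, each tree specifies a vertex $z$ and an output $y$ for action $+1$. We call this pair its label.

By (∗), each of the six layers has mass $1/6$ under $wp$. Hence $w(o)=w(i)=1$ and $w(i,y)=1+c_iy$, where $c_i$ is the mean of the label's $y$ at state $i$. The policy value is $c_1$.

For $i\in I$ we have $c_i=1$. For $i\notin I$, the argument for (9) shows that the label has some law $\nu_r$, so $|c_i|\le\theta$. Applying (∗) twice more gives

$$
w(j,\xi,v)=1+\xi\langle h_{j,v},c\rangle,\qquad w(j,\xi)=1 .
$$

The second identity holds because $h_{j,v}$ averages to zero over $v$.

*Restrictions from two transitions.* Suppose the tree model reproduces $p_2$. Consider the label at hub $(j,\xi)$, conditional on the preceding port.

If $v\ne\star$, the observed action probability is a vertex and the output after $+1$ is deterministic. The label therefore equals $v$ almost surely. If $v=\star$, the label has law $\nu_r$ for some $r\in[-1,1]$.

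Ports have one action, so (2) says that $w(s_0)-1$ has mean zero given the hub and its label $(z,y)$. Explicitly,

$$
\tfrac18(1+rd_zy)\langle\psi_j,c\rangle+\tfrac18\langle-\psi_j-d_zy\,\phi_j,\,c\rangle=0 . \tag{10}
$$

This is equivalent to $r\langle\psi_j,c\rangle=\langle\phi_j,c\rangle$. Since $|r|\le1$, we obtain $c\in C$.

*Attainment.* Given $c\in C$, choose $r_j\in[-1,1]$ solving (10). Make each $i\notin I$ a switch whose label is drawn from $\nu_{c_i/\theta}$ on entry. At hub $(j,\xi)$, use the label $v$ if $v\ne\star$, and draw it from $\nu_{r_j}$ otherwise. Use no other hidden variables.

By (9), this model reproduces the data law. It satisfies (1), and it returns to $o$ every six steps. The label at $i$ has the same law under both policies. By (10), the density ratio at each hub is one for every label. The model is thus admissible, with value $c_1$.

Finally, to match only $p_1$, give each hub a fresh uniform label. This attains every $c_1\in[-\theta,\theta]$. ∎

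**Proof of Theorem 5.** Rescaling a pair $(\phi_j,\psi_j)$ does not change $C$, so the bound on the entries is no restriction.

*Part 1.* The given set is $[-\theta,\theta]$ with finitely many open intervals $(b_j-\delta_j,b_j+\delta_j)$ removed. Apply Lemma 3 with $n=2$, $I=\{2\}$ and the constraints $|\delta_jc_2|\le|c_1-b_jc_2|$. If nothing is removed, use one trivial constraint.

*Part 2.* We reduce from not-all-equal 3-SAT, which is NP-complete [17]. Take one coordinate per variable and $I=\emptyset$. Impose $|c_i|\le|c_1|$ and $|c_1|\le|c_i|$ for every $i$. For each clause impose

$$|\pm c_i\pm c_{i'}\pm c_{i''}|\le|c_1|,$$

with the signs of its literals.

The nonzero points of $C$ are exactly the satisfying sign assignments multiplied by some $t\in(0,\theta]$. Negating a satisfying assignment gives another. So $\mathcal R_2=[-\theta,\theta]$ if the formula is satisfiable, and $\mathcal R_2=\{0\}$ otherwise.

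The table $p_2$ is computable in polynomial time. Since $0\in C$, the data always come from a finite admissible model. ∎

**Proof of Theorem 6.** For a probabilistic finite automaton with rational transitions, let $\mathrm{acc}(\alpha)$ be the probability of accepting the word $\alpha$, and let $\mathrm{val}=\sup_\alpha\mathrm{acc}(\alpha)$. For fixed $0<\varepsilon<1/2$, no algorithm distinguishes $\mathrm{val}>1-\varepsilon$ from $\mathrm{val}\le\varepsilon$ [15]. It suffices to construct an instance with

$$
\mathcal R_\infty=\{c:\ |c|\le\theta(1-\mathrm{val})\}. \tag{11}
$$

*Construction.* At the root $o$, draw a hidden fair sign $z$, play an action from vertex $z$, and move to an independent fair state $y\in\{\pm1\}$. All other states have one action.

From $y$ or from a letter, with probability $1/2$ move to a uniform letter and feed it to a hidden copy of the automaton. Otherwise move to an end state $\#_\xi$, where $\xi=z$ if the automaton is in an accepting state and $\xi$ is a fresh fair sign if not. Then return to $o$ and restart the automaton.

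Actions have no effect, so this finite model is admissible. Rounds have mean length four. Set $\Phi(y)=4y$, and $\Phi=0$ elsewhere.

Let $\omega=(\alpha,\xi)$ be the word and the final sign. Put $b(\omega)=\mathbb E[z\mid\omega]=\xi\,\mathrm{acc}(\alpha)$. One round has law

$$
p(a,y,\omega)=\tfrac14\,p(\omega)\{1+\gamma\,a\,b(\omega)\}. \tag{12}
$$

*Necessity.* By (∗), $Q$ can differ from the observed transition matrix only in how $o$ splits between the two states $y$. Those states have identical outgoing rows. Hence $w(y)=1+cy$ for some $c$, and $w=1$ elsewhere. The policy value is $c$.

Apply (3) with a window long enough to contain $\omega$:

$$
1+cy\ge\frac{1+\gamma b(\omega)}{1+\gamma}\qquad\text{for all }y,\omega .
$$

Since $\sup_\omega b(\omega)=\mathrm{val}$, this gives $|c|\le\theta(1-\mathrm{val})$.

*Attainment.* Take such a $c$, and put $c_{+1}=c$ and $c_{-1}=0$. At $o$, draw $z$ and $a$ as before. Given $(z,a)$, draw $(y,\omega)$ with probability

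$$
\tfrac12\,p(\omega)\big\{1+c_ay+z\big(b(\omega)-c_ay/\gamma\big)\big\}.
$$

These numbers sum to one because $b$ has mean zero. They are nonnegative because $\mathrm{val}+|c|(1+1/\gamma)\le1$. Emit $\omega$ one symbol at a time, keeping the unread part hidden, and then return to $o$.

Averaging over $z$ recovers (12). Under $\pi_e$, the pair $(y,\omega)$ has law $\frac12(1+cy)p(\omega)$. Both policies therefore have rounds of mean length four. The full-state density ratio is $1+cy$ at $y$ and one elsewhere. The model is admissible, which proves (11).

Finally, $p_1$ does not depend on the automaton. For an automaton that accepts nothing, the data are Markov. Corollary 1 and (11) then give $\mathcal R_1=[-\theta,\theta]$. ∎

## D Proofs: Consistency and the example

**Proof of Proposition 2.** The estimated odds have error $o(\eta_n)$, so eventually the estimated polytopes contain $\mathcal B(s)$. For $w\in\Theta_k$, apply the necessity argument of Theorem 1 to its tree model, using these larger polytopes. This gives a solution $\lambda$ with window law $p_k$. Hence $w\in\hat\Theta_k$ once $\|\hat p_k-p_k\|_1\le\eta_n$.

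Conversely, take any $w_n\in\hat\Theta_k$, with witnesses $\lambda_n$. The normalization bounds $w_n$, and the number of vertices is bounded. Along a subsequence, the vertex counts are constant, and $w_n$, $\lambda_n$ and the vertices all converge.

The limit solves (4)–(6) with labels in $\mathcal B(s)$. The sufficiency argument of Theorem 1 does not require the labels to be vertices, so the limit of $w_n$ lies in $\Theta_k$. Together, the two steps give Hausdorff convergence. ∎

**Derivation of (8).** Here $q(s,a,s',z')=\frac1{16}(1+\rho az'/\gamma)$. If $|\rho|>\gamma$, this array has a negative entry and $\mathcal R_1^+$ is empty, as (8) states. Otherwise write $w(s)=1+cs$, so that the value is $c$. The first and third lines of (7) give

$$
\frac{1+\rho z'/\gamma}{1+\gamma}\le1+cs'\le\frac{1+\rho z'/\gamma}{1-\gamma}\qquad\text{for all }s',z' .
$$

This is equivalent to $|c|\le\theta(1-|\rho|/\gamma^2)$. Conversely, for such $c$, system (7) is solved by

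$$
G(s,+1,s',z')=\frac{2w(s)w(s')}{1+\rho z'/\gamma},\qquad G(s,-1,s',z')=2w(s).
$$

Deleting $z'$ gives $\mathcal R_1=[-\theta,\theta]$. ∎
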